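\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\BB}{\mathbb B}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak m}
\DeclareMathOperator{\err}{err}

\title{A cell criterion for likelihood equations:\\
a Gaussian mixture likelihood has $n^{d(k-1)+o(1)}$ nontrivial critical points on samples from a bounded light-tailed density}
\author{Claude}
\date{Autonomous unpublished manuscript}

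\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many critical points the likelihood of a Gaussian mixture has on a random sample. Fix $d$ and $k$, and fit $k$ Gaussians with unknown weights, means and covariances to $n$ independent observations from a bounded density on $\RR^d$ with stretched-exponential tails. With probability tending to one, there are at most $n^{d(k-1)}(\log n)^{O(1)}$ critical points with pairwise distinct components, and at least $n^{d(k-1)}/\log n$ of them are local maxima. Fewnomial theory gives only the upper bound $2^{O(n^2)}$. Under the same hypotheses, just $(\log n)^{O(1)}$ of these critical points remain when the weights or the covariances are bounded below by a constant. The proof rests on a quantitative form of the transcendence argument by which Wang and Am\'endola--Rodriguez showed that Gaussian mixtures have finitely many modes.
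\end{abstract}

\section{Introduction}

Gaussian mixtures are most often fitted by maximum likelihood. Write $\phi_\theta$ for the Gaussian density with parameter $\theta=(\mu,\Sigma)$. The log-likelihood of a sample $X_1,\dots,X_n\in\RR^d$ is
\begin{equation}\label{eq:ell}
\ell(w,\theta_1,\dots,\theta_k)=\sum_{j=1}^n\log\sum_{i=1}^k w_i\,\phi_{\theta_i}(X_j),
\qquad w_i>0,\quad \sum_i w_i=1 .
\end{equation}
For $k\ge2$ this function is unbounded. In practice one computes a critical point, usually with the EM algorithm, and the answer depends on the starting value.

For algebraic models the number of critical points is controlled by the \emph{ML degree} \cite{CHKS}. Am\'endola, Drton and Sturmfels \cite{ADS} showed that Gaussian mixtures have no ML degree, and raised the question of how their critical points can be bounded at all. They constructed special univariate samples with at least $n/2$ critical points for $k=2$. Much earlier, Day \cite{Day} had noticed that a few nearly coplanar observations can create a \emph{spurious} local maximum. Bad local maxima also occur in the infinite-sample limit \cite{Jin}. The best upper bound we know of comes from Khovanskii's theory \cite{Kho}, which allows $2^{O(n^2)}$ nondegenerate critical points for fixed $d$ and $k$. By contrast, for the Cauchy location model the count on a random sample has been known since the work of Reeds \cite{Reeds}.

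In this paper we find the exponent of growth for random samples. Our starting point is the proof by Am\'endola and Rodriguez \cite{AR} that a Gaussian mixture \emph{density} has finitely many critical points. That proof extends the use of Ax's theorem introduced by Wang \cite{Wang}; see also Okuno \cite{Okuno}.

Call a critical point of \eqref{eq:ell} \emph{nontrivial} if $\theta_1,\dots,\theta_k$ are pairwise distinct. The other critical points come in continuous families, obtained by splitting a weight in a smaller mixture. Our main tool is a local counting criterion, Theorem~\ref{thm:criterion}, and it leads to the following result.

\begin{theorem}[The number of critical points of the likelihood]\label{thm:main}
Fix $d,k\ge1$. Let $X_1,\dots,X_n$ be independent with a common law $P$ on $\RR^d$ that has a bounded density and satisfies $\EE\exp(|X_1|^\rho)<\infty$ for some $\rho>0$. There is a constant $C=C(d,k,P)$ such that, for any sequence $\omega_n\to\infty$, the following hold with probability tending to one as $n\to\infty$.
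\begin{enumerate}
\item[(a)] The function $\ell$ has at most $n^{d(k-1)}(\log n)^C$ nontrivial critical points.
\item[(b)] At least $n^{d(k-1)}/\omega_n$ of them are local maxima.
\item[(c)] For all $v_1,\dots,v_k\in[0,1]$, the number of nontrivial critical points with $\sqrt{\det\Sigma_i}\ge v_i$ for every $i$ is at most
\[
(\log n)^C\,\max_{1\le o\le k}\ \prod_{i\ne o}\min(n,1/v_i)^d .
\]
\end{enumerate}
\end{theorem}

The law $P$ may be a Gaussian mixture with any number of components, but it need not be one. Degenerate critical points are included in the count. Part (c) shows that almost all local maxima are spurious, and that standard constraints leave only polylogarithmically many (Corollary~\ref{cor:spurious}).

Part (b) comes from counting maxima of the kind Day described. The main work is the upper bound. A component that covers many observations has equations that are sensitive to the sample, so randomness prevents degeneracy. This fails for a component that covers only a few. For instance, all simplices are affinely equivalent, so $d+1$ observations carry no randomness up to a change of coordinates. We control such components with Ax's theorem, and join the two arguments with an auxiliary polynomial in the style of Bombieri and Pila \cite{BP}.

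\medskip
The paper is arranged as follows. Section~\ref{sec:equations} sets up the likelihood equations and places their solutions in cells. Section~\ref{sec:background} collects the analytic and transcendence tools. Section~\ref{sec:bridge} proves that each product of cells contains polylogarithmically many critical points. Section~\ref{sec:application} deduces Theorem~\ref{thm:main}. We end with consequences for constrained estimation and an open problem.

\section{Likelihood equations and critical point cells}\label{sec:equations}

Throughout, $P$ is as in Theorem~\ref{thm:main} and $n$ is large. The letters $c,C$ denote positive constants that depend only on $d,k,P$ and may change from line to line. We write \emph{w.h.p.} for ``with probability tending to one'', and $\BB_r$ for the closed ball of radius $r$ about $0\in\RR^d$. Put
\[
L=\log n,\qquad R=L^{1+2/\rho},\qquad H=\exp(R^3),\qquad \delta_0=\exp(-R^4).
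\]
Every fixed power of $n$ or of $e^{R^2}$ is at most $H$, and every fixed power of $H$ is at most $\delta^{-c}$ when $\delta\le\delta_0$.

\subsection{Regular samples}

For a simplex $s=(y_0,\dots,y_d)$ let $\Delta(s)=|\det(y_1-y_0,\dots,y_d-y_0)|$. For fixed $y_0\in\BB_r$,
\begin{equation}\label{eq:volume}
\operatorname{vol}\{(y_1,\dots,y_d)\in\BB_r^d:\Delta(s)\le v\}\le Cr^{d^2-d}\,v .
\end{equation}
To see this, write $\Delta(s)$ as the product of the distances from each $y_i$ to the affine span of its predecessors, and integrate over $y_d$ first. The remaining distances are to subspaces of codimension at least two, so their reciprocals are locally integrable.

\begin{lemma}\label{lem:regular}
W.h.p.\ the sample has the following properties.
\begin{enumerate}
\item[(R1)] All observations lie in $\BB_R$.
\item[(R2)] No slab of width $c$ contains more than $n/(8k)$ observations.
\item[(R3)] Every simplex formed by $d+1$ observations has $\Delta\ge n^{-d-2}$, and at most $n^dL^C$ of them have $\Delta\le1/n$.
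\end{enumerate}
\end{lemma}

\begin{proof}
The tail condition gives (R1). Since $P$ is tight and has a bounded density, sufficiently thin slabs have uniformly small probability. Slabs form a Vapnik--Chervonenkis class, so the uniform law of large numbers gives (R2). Property (R3) follows from \eqref{eq:volume} and Markov's inequality.
\end{proof}

All deterministic statements below assume (R1)--(R3).

\subsection{Configurations}

We call $\theta=(\mu,\Sigma)$ a \emph{shape}. Let $T(x)=(x^\alpha)_{|\alpha|\le2}$, a vector of length $q=\binom{d+2}2$, and let $\bar T(\theta)=\int T\phi_\theta$, which is polynomial in $\theta$. Our induction needs mixtures in which some components have lost their weight but are still being tracked.

\begin{definition}
A \emph{type} is a pair $(K,A)$ with $\emptyset\ne A\subseteq K\subseteq\{1,\dots,k\}$. Indices in $A$ are \emph{active}, and those in $K\setminus A$ are \emph{passive}. A \emph{configuration} of this type is a point $z=(t_i,\theta_i)_{i\in K}\in\RR^p$, where $p=q|K|$, with all $t_i>0$ and pairwise distinct shapes. Put
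\[
f=\sum_{i\in A}t_i\phi_{\theta_i},\qquad \gamma_i=\frac{t_i\phi_{\theta_i}}f,\qquad \gamma_{ij}=\gamma_i(X_j).
\]
Let $\tau_i=t_i$ for active $i$ and $\tau_i=1$ for passive $i$. The \emph{score map} $S=(S_i)_{i\in K}$ and the \emph{error} are
\[
S_i(z)=\sum_{j=1}^n\gamma_{ij}T(X_j)-\tau_i\bar T(\theta_i),
\qquad \err(z)=\max_i|S_i(z)|/\tau_i .
\]
The \emph{conditioning} $\kappa(z)$ is the smallest of the distances $|\theta_i-\theta_l|$, for $i\ne l$, and the singular values of the matrix $(\gamma_{ij})_{i\in A,\,j\le n}$.
\end{definition}

When $A=K=\{1,\dots,k\}$, the equations $S=0$ are the usual EM fixed-point equations with $t_i=nw_i$. So the configurations of this type with error zero are exactly the nontrivial critical points of $\ell$.

A shape is \emph{admissible} if $|\mu|\le R$ and the eigenvalues of $\Sigma$ lie in $[n^{-2d-7},R^2]$. A configuration with admissible shapes is \emph{near-critical} if $\err(z)\le\delta_0$. It is \emph{tame} if all $t_i\le H$ and some active index $o$, the \emph{anchor}, satisfies $t_o\phi_{\theta_o}\ge1/H$ on $\BB_R$. Tameness does not depend on the sample.

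\begin{lemma}\label{lem:tame}
A near-critical configuration is tame, and it satisfies
\[
\sum_{i\in A}t_i=n\bigl(1+O(\err(z))\bigr),\qquad t_i\ge\min(\kappa(z)/2,\,1/H)\quad(i\in K).
\]
\end{lemma}

\begin{proof}
The constant coordinate of $S_i$ gives $\sum_j\gamma_{ij}=\tau_i(1+O(\err(z)))$. Summing over $A$ proves the first formula. Hence some active $o$ has $t_o\ge n/(2k)$, and the numbers $\gamma_{oj}/t_o$ are at most $2k/n$. By (R2), they give mass at most $1/4$ to any slab of width $c$. The equations for the first two moments then yield
\begin{equation}\label{eq:anchor}
\Sigma_o\succeq c\,\mathrm{Id},\qquad t_o\phi_{\theta_o}\ge e^{-CR^2}\ \text{ on }\BB_R .
\end{equation}
So far the lower bound on eigenvalues in the definition of admissibility has not been used.

For active $i$ we have $\kappa(z)\le\sum_j\gamma_{ij}\le2t_i\le4n$. For passive $i$, the bound $\sum_j\gamma_{ij}\ge1/2$ and \eqref{eq:anchor} give $t_i\ge1/H$. The moment equations also provide $j$ with $|\Sigma_i^{-1/2}(X_j-\mu_i)|^2\le2d$. Since $\gamma_{ij}\le2$ and $f\le n^C$, this gives $t_i\le n^C$.
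\end{proof}

We will often use the following consequence of tameness. If $z$ is tame and $x\in\BB_R$, then on a complex ball of radius $H^{-C}$ about $(z,x)$, the functions $\phi_{\theta_i}$ and $f$ change by a factor $1+O(H^C\cdot\text{distance})$ and stay within $1\%$ of their central values. Hence the $\gamma_i$ are holomorphic there, and their derivatives of any fixed order are at most $H^C$.

\subsection{Cells}

Invertible affine maps of $\RR^d$ act on shapes, and the action is affine in $(\mu,\Sigma)$. Fix a large constant $C_0$. Let $U$ be the set of shapes with $|\mu|\le L^{C_0}$ and all eigenvalues of $\Sigma$ in $[L^{-C_0},L^{C_0}]$. A \emph{cell} is an affine image $gU$.

\begin{proposition}[Cell containment]\label{prop:cells}
All shapes of a nontrivial critical point are admissible, and at least one lies in $U$. For each $v\in[0,1]$, there are at most $\min(n,1/v)^dL^C$ cells that together contain every shape with $\sqrt{\det\Sigma}\ge v$ of every nontrivial critical point.
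\end{proposition}

\begin{proof}
The shape $\theta_i$ consists of the mean and covariance of the sample under the probability weights $\pi_j=\phi_{\theta_i}(X_j)/f(X_j)$. Thus $|\mu_i|\le R$ and $\Sigma_i\preceq R^2\mathrm{Id}$. It follows that \eqref{eq:anchor} holds, and $\theta_o\in U$.

Put $V=\sqrt{\det\Sigma_i}$ and $\xi_j=\Sigma_i^{-1/2}(X_j-\mu_i)$. Then
\[
\sum_j\pi_j\binom1{\xi_j}\binom1{\xi_j}^{\!\top}=\mathrm{Id},
\qquad \pi_j\le e^{CR^2}V^{-1}e^{-|\xi_j|^2/2}.
\]
Let $r^2=C(R^2+|\log V|)$ with $C$ large. The terms with $|\xi_j|>r$ contribute at most $\frac12\mathrm{Id}$ to the sum. By the Cauchy--Binet formula, some $d+1$ of the remaining $\xi_j$ form a simplex with $\Delta\ge c$. The corresponding sample simplex $s$ satisfies $cV\le\Delta(s)\le CVr^d$. Now (R3) gives $V\ge n^{-d-3}$. Therefore $\theta_i$ is admissible and $r\le L^C$.

Let $g_s$ be the affine map taking a fixed reference simplex to $s$. The map $\xi\mapsto g_s^{-1}(\mu_i+\Sigma_i^{1/2}\xi)$ and its inverse have coefficients at most $L^C$. Fix a small compact neighborhood $\mathcal N$ of the identity in the affine group. If $C_0$ is large, then $\theta_i\in g_{s'}U$ whenever $g_{s'}\mathcal N$ meets $g_s\mathcal N$.

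Among the sample simplices with $u\le\Delta\le2u$, choose a maximal family for which the sets $g_s\mathcal N$ are disjoint. Viewed as sets of simplices, these have volume at least $cu^{d+1}$ and lie in $\BB_{2R}^{d+1}\cap\{\Delta\le4u\}$. By \eqref{eq:volume}, the family has at most $L^Cu^{-d}$ members. Sum this over dyadic $u$, starting from $\max(cv,1/n)$. If $cv<1/n$, add one cell for each of the small simplices in (R3).
\end{proof}

\subsection{Reduction to a smaller type}

A badly conditioned configuration is close to a well conditioned one of smaller type.

\begin{lemma}[Reduction]\label{lem:reduction}
Fix $\beta\ge2$ and let $\delta\le\delta_0^{(2\beta)^{2k+1}}$. Let $z$ be near-critical with $\err(z)\le\delta$ and $\kappa(z)\le\delta$. Then there are a number $\eps\in[\delta,\delta^{(2\beta)^{-2k}}]$ and a configuration $z'$ of type $(K',A')$, with $K'\subseteq K$ and $|K'|+|A'|<|K|+|A|$, such that:
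\begin{enumerate}
\item[(i)] $\err(z')\le\eps$ and $\kappa(z')\ge\eps^{1/\beta}$;
\item[(ii)] $\theta'_l=\theta_l$ for $l\in K'$, and each shape of $z$ is within $\eps$ of one of these;
\item[(iii)] the mixture $f'$ of $z'$ satisfies $|f'(X_j)/f(X_j)-1|\le\eps$ for all $j$;
\item[(iv)] if $K'=K$, then $t'_i=1$ for some passive index $i$ of $z'$.
\end{enumerate}
Given $\delta$ and $\beta$, there are at most $2k$ possible values of $\eps$.
\end{lemma}

\begin{proof}
We use two moves. If two shapes are within $\delta$, delete one of them, choosing a passive one if possible. If both are active, add the deleted weight to the other.

Otherwise there are numbers $c_i$, $i\in A$, with $\min c_i=-1=-\max|c_i|$ and $|\sum_ic_i\gamma_{ij}|\le\sqrt k\,\delta$ for all $j$. Replace $t_i$ by $(1+c_i)t_i$. Each index whose weight becomes zero is declared passive and given $t_i=1$.

Either move multiplies each $f(X_j)$, and each surviving $\gamma_{ij}/\tau_i$, by $1+O(H^C\delta)$. So the new error and the displacements in (ii) and (iii) are at most $\eps=\delta^{1/2}$. If the new conditioning is at least $\eps^{1/\beta}$, stop. If not, repeat with $\eps^{1/\beta}$ in place of $\delta$; the earlier displacements are absorbed by the new bound. Each move lowers $|K|+|A|$, and $\kappa=\sqrt n$ when $|K|=1$. Hence fewer than $2k$ moves occur.
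\end{proof}

\section{Analytic and transcendence background}\label{sec:background}

\subsection{Ax's theorem}

Ax \cite{Ax} proved that if $s\ge1$ and $u_1,\dots,u_s\in\zeta\CC[[\zeta]]$ are linearly independent over $\QQ$, then $\CC(u_1,\dots,u_s,e^{u_1},\dots,e^{u_s})$ has transcendence degree at least $s+1$ over $\CC$. The next statement is the form in which this enters \cite{Wang,AR}.

\begin{proposition}\label{prop:ax}
If holomorphic germs $h_1,\dots,h_r$ in one variable are all algebraic over $\CC(e^{h_1},\dots,e^{h_r})$, then they are constant.
\end{proposition}

\begin{proof}
Let $u_1,\dots,u_s$ be a $\QQ$-basis for the span of the $h_i-h_i(0)$. Each $e^{h_i}$ is algebraic over $\CC(e^{u_1},\dots,e^{u_s})$, and hence so is each $u_i$. Ax's theorem forces $s=0$.
\end{proof}

\subsection{Two inequalities}

We use the following standard facts.

\smallskip\noindent\emph{\L ojasiewicz inequality} \cite[Proposition 2.6.2]{BCR}. A positive continuous semialgebraic function on a closed semialgebraic set is at least $c(1+|\omega|)^{-C}$ at each point $\omega$, with constants depending on the function.

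\smallskip\noindent\emph{Remez inequality} \cite{BG}. If $Q\ne0$ is a real polynomial of degree at most $M$ and $\BB$ is a ball, then $\{|Q|\le\lambda^M\sup_\BB|Q|\}$ fills a proportion at most $C\lambda$ of $\BB$. Here $C$ depends only on the dimension.

\smallskip
By Hilbert's basis theorem, if a family of polynomials has no common zero on a set, then some finite subfamily has none. Together with the \L ojasiewicz inequality, this turns qualitative statements about Taylor coefficients into polynomial bounds.

\subsection{Counting zeros in polydiscs}

\begin{lemma}\label{lem:rouche}
Consider a family of polydiscs in $\CC^p$ of diameter at most $1$. Let $S$ be a holomorphic map to $\CC^p$, defined near their closures, with $|S|\ge\eta$ on each topological boundary, where $0<\eta<1$.
\begin{enumerate}
\item[(a)] If a polynomial map of degree at most $D$ differs from $S$ by less than $\eta$ on all the closed polydiscs, then $S$ has at most $D^p$ zeros in their union, counted with multiplicity.
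\item[(b)] If one polydisc contains at most $m$ zeros, counted with multiplicity, then each of its points $z$ with $|S(z)|\le\eta^2$ is within $C_{p,m}|S(z)|^{1/(2m)}$ of one of these zeros.
\end{enumerate}
\end{lemma}

\begin{proof}
On the boundary of any finite union of the polydiscs we have $|S|\ge\eta$. By Rouch\'e's theorem in several variables, the two maps have the same finite number of zeros in that union. B\'ezout's bound for isolated zeros gives (a).

For (b), the map $S$ is a finite branched covering from the part of the polydisc where $|S|<\eta$ onto the ball of radius $\eta$. Choose a linear form $\lambda$ of norm one with $|\lambda(z'-z)|\ge c|z'-z|$ at each zero $z'$. The function $F(y)=\prod_{S(z')=y}\lambda(z'-z)$ is holomorphic on the ball, bounded by $1$, and zero at $y=S(z)$. The Schwarz lemma gives $|F(0)|\le|S(z)|/\eta\le|S(z)|^{1/2}$.
\end{proof}

\section{From Ax's theorem to a counting criterion}\label{sec:bridge}

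\subsection{Components that cover few observations}

We first study a set $B$ of components on a finite set $I$ of observations. The other active components are merged into a background, which may only be rescaled. Let $B_1\subseteq B$ be the active indices. The \emph{data} are points $x_j\in\RR^d$, shapes $\theta_i^0$, and real numbers $t_i^0>0$, $\gamma^0_{ij}$, $t_*$ and $n\ge|I|+1$, where $i\in B$ and $j\in I$. Put $\gamma^0_{0j}=1-\sum_{i\in B_1}\gamma^0_{ij}$.

The unknowns $a_0$ and $(t_i,\theta_i)_{i\in B}$ are complex and lie near the \emph{base point} $a_0=1$, $(t_i,\theta_i)=(t_i^0,\theta_i^0)$. With
\[
g_{ij}=\gamma^0_{ij}\,\frac{t_i\phi_{\theta_i}(x_j)}{t_i^0\phi_{\theta_i^0}(x_j)},
\qquad \lambda_j=a_0\gamma^0_{0j}+\sum_{i\in B_1}g_{ij},
\]
consider the system
\begin{equation}\label{eq:small}
\sum_{j\in I}\frac{g_{ij}}{\lambda_j}T(x_j)=\tau_i\bar T(\theta_i)\quad(i\in B),
\qquad a_0t_*+\sum_{i\in B_1}t_i=n .
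\end{equation}
Assume that the rows $(\gamma^0_{ij})_{j\in I}$, $i\in B_1$, are linearly independent. Append to the data the reciprocals of the $t_i^0$, of the $\det\Sigma^0_i$, and of the Gram determinant of these rows. These \emph{extended data} range over a closed semialgebraic set. The Taylor coefficients of \eqref{eq:small} at the base point are polynomials in them.

\begin{proposition}[Bounded multiplicity]\label{prop:small}
The local algebra of \eqref{eq:small} at the base point has dimension at most a number $m$ that depends only on $d$, $|B|$ and $|I|$.
\end{proposition}

\begin{proof}
Let $\mm$ be the maximal ideal. The dimension exceeds $m$ exactly when it does so modulo $\mm^{m+1}$, and this is a system of polynomial equations in the extended data. By Hilbert's basis theorem it suffices to show that the dimension is always finite. So we must show that every holomorphic arc of solutions through the base point is constant.

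Along such an arc put
\[
h_{ij}=-\tfrac12(x_j-\mu_i)^\top\Sigma_i^{-1}(x_j-\mu_i),\qquad
E_{ij}=\gamma^0_{ij}e^{h_{ij}-h_{ij}(0)},
\]
\[
Z_i=t_i^0\sqrt{\det\Sigma_i/\det\Sigma_i^0},\qquad a_i=t_i/Z_i .
\]
Then $g_{ij}=a_iE_{ij}$. Let $E$ be the matrix with rows indexed by $\{0\}\cup B_1$ and columns by $I\cup\{*\}$, where $E_{0j}=\gamma^0_{0j}$, $E_{0*}=1$, and $E_{i*}=0$ for $i\ne0$. Set $\lambda_*=a_0$, so that $\lambda=a^\top E$. Let $\nu_j=1$ for $j\in I$ and $\nu_*=n-|I|$, and define
\[
y_j=\nu_j/\lambda_j,\qquad b_i=\sum_jE_{ij}y_j .
\]
For $i\in B_1$, system \eqref{eq:small} says that $b_i=Z_i$, and that $\theta_i$ consists of the mean and covariance of the $x_j$ under the weights $E_{ij}y_j/b_i$. Since $\sum_ia_ib_i=\sum_j\nu_j=n$, the last equation says that $b_0=t_*$.

We claim that every $y_j$ is algebraic over the field $F_0=\CC(E)$. Let $F$ be the field generated by all the functions above. If the claim fails, there is a valuation $\operatorname{val}$ of $F$, trivial on $F_0$, with $\min_j\operatorname{val}(y_j)<0$. Let $I'$ be the set of indices attaining the minimum, and fix $j_0\in I'$. For $j\in I'$, let $\bar y_j\ne0$ be the residue of $y_j/y_{j_0}$.

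Suppose that $\operatorname{val}(b_i)>\operatorname{val}(y_{j_0})$ for all rows $i$. Then $\bar y$ lies in the kernel of the column submatrix $E_{I'}$, over the residue field. The vector $(y_{j_0}\lambda_j)_{j\in I'}$ lies in the row space of $E_{I'}$. That space is cut out by linear equations over $F_0$, so it also contains the residue vector $(\nu_j/\bar y_j)_{j\in I'}$. Pairing the two vectors gives $\sum_{j\in I'}\nu_j=0$, which is impossible.

Hence $\operatorname{val}(b_i)=\operatorname{val}(y_{j_0})<0$ for some row $i$, and $i\ne0$ because $b_0$ is constant. All the weights $E_{ij}y_j/b_i$ then have nonnegative valuation, and so does $\det\Sigma_i$. This contradicts $b_i=Z_i$ and proves the claim.

It follows that $\theta_i$ and $h_{ij}$ are algebraic over $F_0$ for $i\in B_1$. By Proposition~\ref{prop:ax}, these $h_{ij}$ are constant. Thus $F_0=\CC$, and $y$, $\lambda$ and the active shapes are constant. The rows of $E$ are independent, so $a_0$ and the active $t_i$ are constant too.

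Finally, a passive shape $\theta_i$ consists of the mean and covariance under weights proportional to $E_{ij}y_j$, where $y$ is now constant. So $h_{ij}\in\CC(e^{h_{il}}:l\in I)$, and Proposition~\ref{prop:ax} applies again. Hence $\theta_i$ is constant, and so is $t_i$, because $a_i\sum_jE_{ij}y_j=1$.
\end{proof}

The pairing step is a familiar property of reciprocal linear spaces; compare \cite{SSV}.

\subsection{Components that cover many observations}

For a tame configuration with anchor $o$ and a set $G\subseteq K$ containing $o$, define the \emph{moment vector} $Y$ by
\[
Y_{i\alpha}=\sum_j\gamma_i(X_j)X_j^\alpha,\qquad i\in G,\quad|\alpha|\le4,\quad(i,\alpha)\ne(o,0).
\]

\begin{lemma}[Sensitivity to the sample]\label{lem:probes}
There are constants $J$ and $C$ such that w.h.p.\ the following holds for all $\delta\le\delta_0$. Let $z$ be tame, with shapes at mutual distance at least $\delta$, and let $I\subseteq\{1,\dots,n\}$. Suppose that each $i\in G$ has $\gamma_{ij}\ge\delta$ for at least $J$ indices $j\notin I$. Then every set of rows of the Jacobian of $Y$ with respect to $(X_j)_{j\notin I}$ has a maximal minor of absolute value at least $\delta^C$.
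\end{lemma}

\begin{proof}
We may assume that $\delta$ is a power of $2$. Let $g_l$, $l\in K$, be polynomials of degree at most $4$ with $g_o(0)=0$ and $\max_l\|g_l\|=1$. Put $u=\sum_lg_l\gamma_l$, and choose $i$ with $\|g_i\|=1$. If $g_l=0$ for $l\notin G$, then $(\nabla u(X_j))_{j\notin I}$ is the corresponding combination of rows of the Jacobian. We will show that, for $\eps=\delta^{C'}$ with $C'$ large, fewer than $J$ observations lie in
\[
\mathcal E(\delta,\eps)=\{x\in\BB_R:\gamma_i(x)\ge\delta,\ |\nabla u(x)|\le\eps\}.
\]
Then the singular values of the Jacobian are at least $c\eps$, and the Cauchy--Binet formula gives the minors.

Fix $x\in\BB_R$ with $\gamma_i(x)\ge\delta/2$. We have
\[
u(x+y)=\frac{\sum_{l\in K}g_l(x+y)\gamma_l(x)e^{h_l(y)}}{\sum_{l\in A}\gamma_l(x)e^{h_l(y)}},
\qquad h_l(y)=\log\frac{\phi_{\theta_l}(x+y)}{\phi_{\theta_l}(x)} .
\]
Treat $x$, the shapes, the $g_l$ and the numbers $\gamma_l(x)\ge0$ as free parameters, subject to the normalization of $g$ and to $\sum_{l\in A}\gamma_l(x)=1$. Append the reciprocals of $\gamma_i(x)$, $\gamma_o(x)$, $\det\Sigma_l$ and $|\theta_l-\theta_{l'}|^2$ for $l\ne l'$. We obtain a closed semialgebraic set on which each $\partial^\alpha u(x)$ is a polynomial.

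The $h_l$ are distinct polynomials vanishing at $0$, so their exponentials are linearly independent over $\RR[y]$. If $u$ were a constant $u_0$, we would get $g_o=u_0$, hence $u_0=0$, and then $g_i=0$. So the derivatives of positive order have no common zero. The basis theorem and the \L ojasiewicz inequality give a constant $N\ge2$ with
\[
\max_{1\le|\alpha|\le N}|\partial^\alpha u(x)|\ge\delta^C .
\]

Consider the ball of radius $r=\eps^{1/N}$ about $x$. Some partial derivative of $u$ has a Taylor polynomial of degree $N-1$ whose supremum on this ball is at least $\delta^Cr^{N-1}$. The remainder is at most $H^Cr^N$. By the Remez inequality, $\mathcal E(\delta/2,2\eps)$ fills a proportion at most $(\delta^{-C}r)^{1/N}$ of the ball. A covering argument now gives
\[
P\bigl(\mathcal E(\delta/2,2\eps)\bigr)\le\eps^{c},\qquad c=1/(2N^2),
\]
provided $C'$ is large.

The allowed pairs $(z,g)$ have an $\eps^2$-net with at most $\eps^{-C}$ points. The set $\mathcal E(\delta,\eps)$ of any pair lies in the set $\mathcal E(\delta/2,2\eps)$ of a nearby net point. So the probability that some $\mathcal E(\delta,\eps)$ contains $J$ observations is at most $\eps^{-C}(n\eps^c)^J$. For a large constant $J$ this is at most $\delta$, and the sum over $\delta$ tends to zero.
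\end{proof}

\subsection{Quantitative isolation}

We now combine the two preceding results. Let $\mathcal D=\{\delta_0^{2^l}:l=0,1,2,\dots\}$.

\begin{proposition}[Isolation]\label{prop:isolation}
There is an integer $C_1\ge1$ such that w.h.p.\ the following holds for all $\delta\in\mathcal D$. Every near-critical configuration $z$ with $\kappa(z)\ge\delta$ is the center of a complex polydisc, with radii at most $\delta$, on whose boundary $|S|\ge\delta^{C_1}$.
\end{proposition}

\begin{proof}
We use large constants $C_2$ and $C_3$, chosen in that order. The constants written $C$ in this proof do not depend on them.

\smallskip\noindent\emph{Step 1: splitting the components.}
For $0\le l\le k$ put $\eta_l=\delta^{C_3^l}$ and $J_l=J(k+1)^{k-l}$. Let $G_l$ be the set of $i\in K$ with $\gamma_{ij}\ge\eta_l$ for at least $J_l$ indices $j$. These sets increase with $l$ and contain the anchor. Hence $G_l=G_{l+1}$ for some $l<k$. Write $G=G_l$, $B=K\setminus G$ and $\eta=\eta_l$, and let
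\[
I=\{j:\gamma_{ij}\ge\eta^{C_3}\text{ for some }i\in B\}.
\]
Then $|I|\le kJ_{l+1}\le J_l-J$, so Lemma~\ref{lem:probes} applies at scale $\eta$. Consider the $q|G|-1$ coordinates of $(S_i)_{i\in G}$ other than $(o,0)$. Their Jacobian with respect to the observations outside $I$ has a maximal minor of size at least $\eta^C$. Choose $p$ observations outside $I$ that include all those involved in this minor. We call them the \emph{probes}, and collect their coordinates in a vector $x\in\RR^{p'}$, where $p'=dp$.

Define $\widehat S(z,x)$ like $S$, but replace $\phi_{\theta_i}(X_j)$ by $0$ whenever $i\in B$ and $j\notin I$. By Lemma~\ref{lem:tame}, all $t_i\ge\eta/2$. So on the complex ball of radius $\eta^2$ about $(z,x)$,
\begin{equation}\label{eq:truncate}
|S-\widehat S|\le H^C\eta^{C_3}.
\end{equation}
In particular, the same minor for $\widehat S$ is at least $\eta^C$. Since $\kappa(z)\ge\eta$, the rows $(\gamma_{ij})_{j\in I}$, $i\in A\cap B$, have Gram determinant at least $\eta^C$.

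Put $r=\eta^{C_2}$, and let $(z^0,x^0)$ be a nearest point of the grid $r\ZZ^{p+p'}$. Both lower bounds persist at $(z^0,x^0)$.

\smallskip\noindent\emph{Step 2: auxiliary polynomials.}
Work in the local ring at $(z^0,x^0)$, with maximal ideal $\mm$. The constant coordinates of the active $\widehat S_i$ sum to $n-\sum_{i\in A}t_i$. We may therefore use this function in place of the coordinate $(o,0)$ as a generator of the ideal $(\widehat S)$.

Consider the $p$-dimensional affine slice through $(z^0,x^0)$ along which only the following vary: the variables $(t_i,\theta_i)_{i\in B}$, a common factor $a_0$ multiplying the weights in $A\cap G$, and the $q|G|-1$ probe coordinates in the minor. On this slice, the generators $(\widehat S_i)_{i\in B}$ and $n-\sum_{i\in A}t_i$ form the system \eqref{eq:small}, with $t_*=\sum_{i\in A\cap G}t_i^0$. They do not involve the probes. The other generators have an invertible Jacobian in the probe coordinates. By Proposition~\ref{prop:small}, the local algebra of $\widehat S$ on the slice has dimension at most a constant $m$. (It is zero if $\widehat S(z^0,x^0)\ne0$.) The slice has codimension $p'$, so Nakayama's lemma gives
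\begin{equation}\label{eq:hilbert}
\operatorname{codim}\bigl((\widehat S)+\mm^N\bigr)\le mN^{p'} .
\end{equation}
Fix a constant $M$ so large that
\[
\binom{M+p'+1}{p'+1}>mN^{p'},\qquad\text{where }N=(p+p'+3)M+2 .
\]

Let $\omega$ list the extended data of \eqref{eq:small}, the Taylor coefficients of $\widehat S$ of order less than $N$, and the reciprocal of the minor. Then $|\omega|\le\eta^{-C}$. The proof of \eqref{eq:hilbert} used only that the minor is invertible and that the relevant generators restrict to \eqref{eq:small} modulo $\mm^N$. These conditions define a closed semialgebraic set of lists $\omega$, on all of which \eqref{eq:hilbert} holds.

Thus the linear map $(W_1,\dots,W_p)\mapsto W\cdot\widehat S\bmod\mm^N$, on polynomials of degree less than $N$, has corank at most $mN^{p'}$ throughout that set. Apply the \L ojasiewicz inequality to the corresponding singular value. We find a subspace of codimension at most $mN^{p'}$ whose unit vectors have preimages of norm at most $\eta^{-C}$. (Minors of such maps are the multiplicity operators of \cite{BN}.)

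For each coordinate $z_\nu$, this subspace meets the polynomials of degree at most $M$ in $z_\nu-z_\nu^0$ and $x-x^0$ nontrivially. Choose a real polynomial $Q_\nu$ of norm one in the intersection. Estimating the Taylor remainder, we obtain
\begin{equation}\label{eq:aux}
|Q_\nu|\le\eta^{-C}\bigl(|\widehat S|+r^N\bigr)\le r^{-1}\bigl(|\widehat S|+r^N\bigr)
\end{equation}
on the complex polydisc of radius $2r$ about $(z^0,x^0)$, if $C_2$ is large.

\smallskip\noindent\emph{Step 3: the randomness of the probes.}
There are at most $n^C$ choices of the type, the anchor, $G$, $I$, the probes and the minor. There are at most $(CH/r)^{p+p'}$ relevant grid points. Once these are fixed, $\omega$ depends only on the observations that are not probes. Choose $Q_\nu$ as a Borel function of $\omega$; it is then independent of the probes.

View $Q_\nu$ as a polynomial in $z_\nu-z^0_\nu$. One of its coefficients is a polynomial in $x-x^0$ of norm at least $c$. The probes have a bounded joint density. By the Remez inequality, the probability that they lie within distance $1$ of $x^0$ and make this coefficient smaller than $r^{(p+p'+2)M}$ in absolute value is at most $Cr^{p+p'+2}$. Summing over all choices gives at most $r$. The further sum over $\delta\in\mathcal D$ and $l<k$ tends to zero. So w.h.p.\ none of these events occurs.

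\smallskip\noindent\emph{Step 4: the polydisc.}
Substitute the actual probes into $Q_\nu$. The resulting polynomial in $z_\nu$ has at most $M$ roots. Choose a circle about $z_\nu$, with radius in $[r/2,r]$, at distance at least $cr$ from all of them. Factoring the polynomial shows that on this circle
\[
|Q_\nu|\ge c\,r^M\,r^{(p+p'+2)M}=c\,r^{N-2}.
\]
These circles define a polydisc, and each boundary point has some coordinate on its circle. There \eqref{eq:aux} gives $|\widehat S|\ge2r^N$. For $C_3$ large, \eqref{eq:truncate} gives $|S|\ge r^N$, which is at least a fixed power of $\delta$.
\end{proof}

The next lemma limits the number of scales that we need to consider.

\begin{lemma}\label{lem:deep}
W.h.p.\ every near-critical configuration with $\err(z)\le\kappa(z)^2$ satisfies $\kappa(z)>\exp(-n^{2d+9})$.
\end{lemma}

\begin{proof}
Suppose $\kappa(z)\le\delta:=\exp(-n^{2d+9})$. Apply Lemma~\ref{lem:reduction} with a large constant $\beta$ to obtain $z'$ and $\eps$. Put $\eta=\eps^{1/\beta}$ and $p=q|K'|$. Admissible Gaussian densities exceed $\exp(-n^{2d+8})$ on $\BB_R$, so all the numbers $\gamma_{ij}$ of $z'$ are at least $\eta^3$. Apply Lemma~\ref{lem:probes} with $G=K'$ and $I=\emptyset$. The Jacobian of the moment vector $Y$ of $z'$ then has a maximal minor of size at least $\eta^C$, where $C$ does not depend on $\beta$.

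We show that $z'$ satisfies one more equation, at least approximately. If $K'=K$, that equation is $t'_i=1$ for a passive $i$. Otherwise there are $i\notin K'$ and $l\in K'$ with $0<|\theta_i-\theta_l|\le\eps$. Consider
\[
\Psi(\theta)=\log\sum_j\frac{\phi_\theta(X_j)}{f(X_j)}
\]
as a function of the natural parameter of the Gaussian exponential family. Its gradients at $\theta_i$ and $\theta_l$ are at most $H^C\err(z)\le H^C\delta\,|\theta_i-\theta_l|$. Its third derivatives between these points are at most $H^C$. So its Hessian at $\theta_l$ has a singular value of size at most $H^C\eps$.

This Hessian is the covariance of the nonconstant monomials in $T$ under the sample weights proportional to $\gamma_{lj}$, minus their covariance under $\phi_{\theta_l}$. Up to $H^C\eps$, it is the matrix $\mathcal H(e)=(e_{\alpha+\alpha'})_{1\le|\alpha|,|\alpha'|\le2}$, where
\[
e_\alpha=0\quad(|\alpha|=2),\qquad
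e_\alpha=Y_{l\alpha}/\tau'_l-\int x^\alpha\phi_{\theta_l}\quad(|\alpha|=3,4).
\]
The extra equation is therefore $|\det\mathcal H(e)|\le H^C\eps$. The polynomial $\det\mathcal H$ is not identically zero. Indeed, take the entries of degree four to be standard Gaussian moments, take $e_\alpha=1$ for pure cubes, and set the other entries to zero. The quadratic block is then positive definite and the mixed block has rank $d$, so the Schur complement is invertible.

It remains to show that this situation is improbable. The tame configurations with $|\sum_{i\in A'}t_i-n|\le Cn\eps$ and all $t_i\ge\eta/2$ have an $\eps$-net of size $H^C\eps^{1-p}$. If a passive weight must equal $1$, a net of size $H^C\eps^{2-p}$ suffices. At a net point near $z'$ the minor remains at least $\eta^C$. Moreover, the $p-1$ coordinates of $Y$ of degree at most two are within $H^C\eps$ of values determined by the net point. So $Y$ lies in a fixed set of volume at most $H^C\eps^{p-1}$. When $K'\ne K$ we also have $|\det\mathcal H(e)|\le\eps^{1/2}$, and the Remez inequality lowers this volume to $H^C\eps^{p-1+c}$.

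Fix a net point and a minor, and freeze the sample coordinates that do not occur in the minor. On each cube of side $\eta^{C'}$ containing a point where the minor is at least $\eta^C$, the map to $Y$ is injective and has Jacobian at least $\eta^C/2$. By change of variables, Fubini's theorem and the bound on the density, the probability that (R1) holds, the minor is this large and $Y$ lies in a given set is at most $\eta^{-C}$ times the volume of that set. Summing over net points and minors gives $\eta^{-C}\eps^c$ in both cases. This tends to zero when $\beta$ is large.
\end{proof}

\subsection{The criterion}

\begin{theorem}[Cell criterion]\label{thm:criterion}
Under the hypotheses of Theorem~\ref{thm:main}, w.h.p.\ the following holds for all cells $U_1,\dots,U_k$ simultaneously. At most $L^C$ nontrivial critical points of $\ell$ have $\theta_i\in U_i$ for every $i$.
\end{theorem}

\begin{proof}
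Assume the conclusions of Proposition~\ref{prop:isolation} and Lemma~\ref{lem:deep}; the rest is deterministic. Put $\beta=4C_1+1$ and $\hat\kappa=\min(\kappa,\delta_0)$. Call a configuration \emph{precise} if its shapes are admissible, $\theta_i\in U_i$ for $i\in K$, and $\err(z)\le\hat\kappa(z)^\beta$. We prove the following by induction on $|K|+|A|$.

\smallskip
\emph{For each type there is a set $Z\subset\CC^p$ with at most $L^C$ elements such that every precise configuration $z$ of that type is within $\err(z)^c$ of $Z$.}

\smallskip
This suffices. The critical points in question have error zero and, by Proposition~\ref{prop:cells}, admissible shapes. So they are precise and lie in $Z$.

Sort the precise configurations into the classes $\delta^2<\hat\kappa\le\delta$, with $\delta\in\mathcal D$. By Lemma~\ref{lem:deep}, only $O(L)$ classes are nonempty. Fix one, and put $\eta=\delta^{2C_1}$. By Proposition~\ref{prop:isolation}, each member $z$ is the center of a polydisc with radii at most $\delta^2$ and with $|S|\ge\eta$ on its boundary.

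On this polydisc, the Taylor polynomial of degree $C_1$ differs from $S$ by less than $\eta$. So the polydisc contains at most $C_1^p$ zeros. Also $|S(z)|\le Cn\err(z)\le\eta^2$. By Lemma~\ref{lem:rouche}(b), one of the zeros is within $\err(z)^c$ of $z$. Let $Z$ consist of the zeros in all these polydiscs, over all classes. It remains to count them.

We will divide the class into at most $L^C$ pieces. On each piece there will be positive numbers $f_j^*$ and a number $\lambda\le1/4$, with $\log\delta/\log\lambda\le L^C$, such that throughout the polydiscs of that piece:
\begin{enumerate}
\item[(1)] $|f(X_j)/f_j^*-1|\le\lambda$ for all $j$;
\item[(2)] each $\phi_{\theta_i}(X_j)$ is within $\eta^2$ of a fixed polynomial in $\theta_i$ of degree at most $L^C$.
\end{enumerate}
Given this, substitute these polynomials into $S$. Then expand each denominator as a geometric series about $f_j^*$, and truncate after $C\log\delta/\log\lambda$ terms. The result is a polynomial map of degree at most $L^C$ within $H^C\eta^2<\eta$ of $S$. By Lemma~\ref{lem:rouche}(a), each piece contributes at most $L^C$ zeros.

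\smallskip\noindent\emph{Case 1: $\delta>\delta_0^{(2\beta)^{2k+1}}$.}
Here $\log(1/\delta)\le L^C$, and we take $\lambda=1/4$. Write $U_i=g_iU$ and $\theta_i=g_i\vartheta_i$. Since $U_i$ contains an admissible shape, $g_i$ and its inverse have coefficients at most $n^C$. We have
\[
\phi_{\theta_i}(X_j)=|\det g_i|^{-1}\phi_{\vartheta_i}(\xi),\qquad\xi=g_i^{-1}X_j .
\]
Let $\vartheta_i$ range over a complex $L^{-C}$-neighborhood of $U$. If $|\xi|$ exceeds a large fixed power of $L$, this function is smaller than $\eta^2$, and we approximate it by $0$. Otherwise its logarithm has gradient at most $L^C$ in $\vartheta_i$.

Cover $U$ by $L^C$ balls so small that each function of the second kind varies by at most $1\%$ on the concentric complex balls of four times the radius. Their Taylor series converge geometrically on the doubled balls, which gives (2). The active weights lie in $[\delta^2/2,2n]$. Cut this range into $L^C$ intervals of ratio at most $1.01$. A piece is given by one ball for each shape and one interval for each active weight. Since $f(X_j)\ge1/H$, condition (1) holds with $f_j^*$ taken from any member of the piece.

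\smallskip\noindent\emph{Case 2: $\delta\le\delta_0^{(2\beta)^{2k+1}}$.}
This case does not occur when $|K|=1$. Lemma~\ref{lem:reduction} assigns to each member $z$ a precise configuration $z'$ of smaller type with $\err(z')\le\delta^c$. By induction, $z'$ is within $\delta^c$ of one of at most $L^C$ points. Form the pieces by recording the type of $z'$, this point, and the assignment of shapes in Lemma~\ref{lem:reduction}(ii).

Within a piece, corresponding shapes differ by at most $\delta^c$. By Lemma~\ref{lem:reduction}(iii) and tameness, the values $f(X_j)$ agree up to a factor $1+O(\delta^c)$. So (1) holds with $\lambda=\delta^c$, and (2) holds with Taylor polynomials of bounded degree. The weights need not be close to each other, since they enter the approximation polynomially.
\end{proof}

\section{Application to the number of critical points}\label{sec:application}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (c)]
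By Proposition~\ref{prop:cells}, some shape $\theta_o$ of each nontrivial critical point lies in $U$. Every other shape $\theta_i$ with $\sqrt{\det\Sigma_i}\ge v_i$ lies in one of $\min(n,1/v_i)^dL^C$ cells. Theorem~\ref{thm:criterion} now gives (c). Taking all $v_i=0$ gives (a).
\end{proof}

For the lower bound we place $k-1$ components on simplices of small volume that are far from the other observations. The count is similar to that of empty simplices in a random point set \cite{BF}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $k=1$ the sample mean and covariance give the maximum, so let $k\ge2$. Put $\omega=\min(\omega_n^{1/k},L)$ and $v=1/(\omega n)$. Fix a ball $\mathcal Q$ with $P(\mathcal Q)>0$ and sufficiently small diameter. Call a set $s$ of $d+1$ observations \emph{thin} if it lies in $\mathcal Q$ and $v\le\Delta(s)\le2v$.

\smallskip\noindent\emph{Step 1: many isolated thin simplices.}
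A given set is thin with probability at most $Cv$, by \eqref{eq:volume}. The probability is also at least $cv$. To see this, let $g_e$ be the density of $\langle e,X_1\rangle$ on the event $X_1\in\mathcal Q$. Consider $(y_0,\dots,y_{d-1})\in\mathcal Q^d$ spanning a hyperplane with unit normal $e$. Fixing the differences $y_i-y_0$ shows that, for $P^d$-almost every such tuple, $\langle e,y_0\rangle$ is a Lebesgue point of $g_e$ with positive value. Fatou's lemma gives the claim.

So the expected number $\Lambda$ of thin sets has order $n^d/\omega$. By \eqref{eq:volume}, the expected number of pairs of thin sets sharing exactly one vertex is $O(n^{2d+1}v^2)$. For pairs sharing at least two vertices it is $O(n^{2d}v)$. Both are $o(\Lambda^2)$. By the inequalities of Chebyshev and Markov, w.h.p.\ there are $(1+o(1))\Lambda$ thin sets and $o(\Lambda^2)$ intersecting pairs.

Let $(\mu_s,\Sigma_s)$ be the mean and covariance of $s$. Then $\sqrt{\det\Sigma_s}$ is a constant multiple of $\Delta(s)$. Put
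\[
\xi_s(x)=|\Sigma_s^{-1/2}(x-\mu_s)|,\qquad
W(s)=\sum_{X_j\notin s}\log\bigl(1+\omega^2e^{-\xi_s(X_j)^2/8}\bigr).
\]
Given that $s$ is thin, $W(s)$ has expectation at most $Cnv(\log\omega)^{d/2+1}=o(\omega^{-1/2})$. Hence w.h.p.\ all but $o(\Lambda)$ thin sets have $W(s)\le\omega^{-1/2}$. We obtain at least $c\Lambda^{k-1}\ge n^{d(k-1)}/\omega_n$ tuples $(s_2,\dots,s_k)$ of disjoint thin sets with this property.

\smallskip\noindent\emph{Step 2: each tuple gives a local maximum.}
Let $s_1$ consist of the remaining observations. Compare the functions
\[
\mathcal L=\sum_j\log\sum_it_i\phi_{\theta_i}(X_j)-\sum_it_i,
\qquad
\mathcal L_0=\sum_i\sum_{X_j\in s_i}\log\bigl(t_i\phi_{\theta_i}(X_j)\bigr)-\sum_it_i .
\]
With $t=\sum_it_i$ and $w_i=t_i/t$, we have $\mathcal L=\ell+n\log t-t$. So local maxima of $\mathcal L$ give local maxima of $\ell$.

The function $\mathcal L_0$ is maximal at the point $z^*$ where $t_i^*=|s_i|$ and $\theta_i^*$ consists of the mean and covariance of $s_i$. Let $\mathcal K$ be the compact neighborhood of $z^*$ on which, for each $i$, we have $|t_i/t_i^*-1|\le\frac1{10}$, and also $|\mu_i|\le\frac1{10}$ and $\|\Sigma_i-\mathrm{Id}\|\le\frac1{10}$ in coordinates where $\theta^*_i$ is standard. On the boundary of $\mathcal K$,
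\[
\mathcal L_0(z^*)-\mathcal L_0=\sum_i|s_i|\Bigl(\operatorname{KL}(\phi_{\theta_i^*}\,\|\,\phi_{\theta_i})+\frac{t_i}{t_i^*}-1-\log\frac{t_i}{t_i^*}\Bigr)\ge c,
\]
where $\operatorname{KL}$ is the Kullback--Leibler divergence.

W.h.p.\ the shape $\theta_1^*$ is close to the mean and covariance of $P$, uniformly over all tuples. So on $\mathcal K$ we have $cne^{-C|x|^2}\le t_1\phi_{\theta_1}(x)\le Cn$, with constants independent of $\mathcal Q$. For $i\ge2$ we have $|x-\mu_{s_i}|\le\operatorname{diam}(\mathcal Q)\,\xi_{s_i}(x)$. Since the diameter is small, it follows that
\[
t_1\phi_{\theta_1}(x)\ge cn\,e^{-\xi_{s_i}(x)^2/8},
\qquad t_i\phi_{\theta_i}(x)\le C\omega n\,e^{-\xi_{s_i}(x)^2/4}.
\]
Also $t_i\phi_{\theta_i}\ge c\omega n$ on $s_i$. Using $\log(1+\sum_ia_i)\le\sum_i\log(1+a_i)$ for $a_i\ge0$, we get on $\mathcal K$
\[
0\le\mathcal L-\mathcal L_0=-\sum_i\sum_{X_j\in s_i}\log\gamma_{ij}\le\sum_{i\ge2}W(s_i)+\frac C\omega=o(1).
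\]
Thus $\mathcal L$ attains its maximum over $\mathcal K$ at an interior point. At that point $\gamma_{ij}>1/2$ exactly when $X_j\in s_i$. Equal shapes would give proportional rows $(\gamma_{ij})_j$, so the shapes are distinct. The point also determines the tuple, so different tuples give different local maxima.
\end{proof}

\section{Discussion and conclusion}

\subsection{Spurious maxima and constrained estimation}

A common remedy for spurious maxima is to bound the weights or the covariances from below. Another is Hathaway's constraint on their ratios \cite{Hathaway}. Theorem~\ref{thm:main} measures what these remedies achieve.

\begin{corollary}\label{cor:spurious}
Assume the hypotheses of Theorem~\ref{thm:main}, and fix $b\in(0,1)$. W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] At most $(\log n)^C$ nontrivial critical points of $\ell$ satisfy any one of these conditions: $w_i\ge b$ for all $i$; $\Sigma_i\succeq b\,\mathrm{Id}$ for all $i$; or $\Sigma_i\succeq b\,\Sigma_l$ for all $i,l$.
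\item[(b)] Among the nontrivial local maxima, the proportion whose largest weight is at most $1-b$ does not exceed $n^{-d}(\log n)^C$.
\end{enumerate}
\end{corollary}

\begin{proof}
Property (R2) holds with any fixed fraction in place of $1/(8k)$, for a suitable width. As in \eqref{eq:anchor}, a component whose weight is at least a constant therefore has $\det\Sigma_i$ at least a constant. So each condition in (a) bounds all the determinants from below, and Theorem~\ref{thm:main}(c) applies.

In (b), two of the weights are at least $b/k$. Theorem~\ref{thm:main}(c) allows at most $n^{d(k-2)}(\log n)^C$ such critical points. Now divide by the lower bound in Theorem~\ref{thm:main}(b).
\end{proof}

In particular, even when the data come from $k$ well separated Gaussians, almost every local maximum puts nearly all its weight on one component. Part (a) counts critical points of $\ell$ itself, and says nothing about constrained optima at which the gradient is nonzero. It resembles the logarithmic and polylogarithmic bounds known for a different quantity, the number of atoms of the nonparametric maximum likelihood estimator \cite{PW,HSW}.

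\subsection{The worst-case count as an open problem}

Our result is asymptotic for fixed $d$ and $k$, and we have not computed the exponent of the logarithm. Proposition~\ref{prop:small} holds for all data, but the rest of Section~\ref{sec:bridge} depends on the randomness of the sample. Two questions remain.

\begin{problem}
Under the hypotheses of Theorem~\ref{thm:main}, does the number of nontrivial local maxima, divided by $n^{d(k-1)}$, converge in probability? For fixed $d$ and $k$, is the number of isolated critical points bounded by a polynomial in $n$ for \emph{every} sample?
\end{problem}

\end{document}
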